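# CONVERGENCE RATES FOR INEXACT NEWTON REGULARIZATION WITH CONJUGATE GRADIENTS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieder [*SIAM J. Numer. Anal.*, 43 (2005), pp. 604–622] proved termination and convergence rates for the inexact Newton scheme `REGINN` with conjugate gradients as inner iteration. He assumed a local factorization of the derivative, suitably restricted tolerances, a good starting guess, and a Hölder source condition with exponent $\kappa\in\,]\kappa_{\min},1]$. We give a short proof of his theorem, with smaller constants in the hypotheses. The analysis of residual polynomials and spectral projections is replaced by one comparison lemma, which follows from the orthogonality relations of conjugate gradients and Bessel's inequality. A supplement shows that the same hypotheses even yield the optimal order $\delta^{\kappa/(1+\kappa)}$. Under a possibly stronger smallness condition on the starting guess, this order holds for every $\kappa\in\,]0,1]$.

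**Key words.** nonlinear ill-posed problems, inexact Newton iteration, conjugate gradients, variational source conditions, order optimality

**AMS subject classifications.** 65J20, 65J22

## 1. Introduction

Consider the nonlinear ill-posed equation

$$F(x)=y^\delta, \tag{1.1}$$

where $F:\mathsf D(F)\subset X\to Y$ is a differentiable map between Hilbert spaces. The data approximate $y=F(x^+)$ with a known accuracy, $\|y-y^\delta\|\le\delta$, and $x^+$ is to be recovered.

Algorithm `REGINN` [11, 12] produces iterates $x_{n+1}=x_n+s_n$ from a starting guess $x_0$. Write

$$A_n=F'(x_n),\qquad b_n=y^\delta-F(x_n),\qquad d_n=\|b_n\|.$$

In the variant studied here, the conjugate gradient method (cg-method), started at zero, is applied to the normal equation of $A_ns=b_n$. The correction $s_n$ is the first cg-iterate with

$$\|b_n-A_ns_n\|<\mu_nd_n, \tag{1.2}$$

where $\mu_n$ is a tolerance. The outer iteration ends at the first index $N=N(\delta)$ satisfying the discrepancy principle

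$$d_N\le R\,\delta. \tag{1.3}$$

Hanke [4] established convergence of this method, and Lechleiter and Rieder [8] developed a convergence theory covering several inner schemes at once. Rates are due to Rieder [13, Theorems 4.5 and 5.1]. Under the assumptions recalled in section 2, and for a sufficiently good starting guess, he showed that the source condition

$$x^+-x_0=|A|^\kappa w,\qquad A=F'(x^+),\quad |A|=(A^*A)^{1/2}, \tag{1.4}$$

with $\kappa_{\min}<\kappa\le1$ implies

$$\|x^+-x_{N(\delta)}\|=\mathrm O\big(\delta^{(\kappa-\kappa_{\min})/(1+\kappa)}\big)\quad\text{as }\delta\to0. \tag{1.5}$$

Here $\kappa_{\min}>0$ depends on the parameters of the algorithm. We know of no other proof of this result.

Rieder's argument controls $\||A_n|^{-\kappa}(x^+-x_n)\|$ from step to step. It needs a spectral splitting of the cg-error, a comparison of fractional powers of different derivatives, and a bound on the slope at zero of the last residual polynomial. The last bound is the hardest part. It rests on techniques of Nemirovskii [9] and Plato [10], including interlacing of zeros and a case distinction for the final inner step.

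The present proof needs none of these tools. We retain the outer induction of [12, 13], but measure smoothness by testing against vectors $h$, using the homogeneous variational inequality of Andreev, Elbau, de Hoop, Qiu, and Scherzer [1]. The new ingredient is Lemma 3.2. It says that testing the Newton correction against $h$ gives at most a fixed multiple of what one gets by testing the current error against another vector $g$, with $\|g\|\le\|h\|$ and $\|A_ng\|\le\|A_nh\|$. So the correction inherits the smoothness of the error, for all exponents $\kappa\in\,]0,1]$ at once.

Several ideas behind this lemma are classical. The orthogonality relations go back to Hestenes and Stiefel [6]. Comparing the cg-residuals with the data error to obtain a sign is the idea of Hanke's monotonicity argument [4]. That absolute values and truncations do not increase a weighted sum of squared differences is the contraction principle of Beurling and Deny [2].

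The exponent in (1.5) falls short of the optimal value $\kappa/(1+\kappa)$. The optimal order was obtained by Hanke [5] for the Levenberg–Marquardt scheme and by Jin [7] for four linear inner schemes. We have not found a corresponding result for the cg-method. A second choice of test vector provides one, under the hypotheses of Rieder's theorem.

Section 2 fixes the assumptions, and section 3 contains the comparison lemma. Termination and the rate (1.5) follow in sections 4 and 5, which complete the proof of Rieder's theorem. Section 6 and Appendix A treat the optimal order and are not needed for that proof. Section 7 comments on the scope of the argument.

## 2. General assumptions and a measure of smoothness

The assumptions of this section are in force throughout. We take $X$ and $Y$ to be real. Complex spaces are covered by using the real part of the inner product, since the cg-recursion has real coefficients.

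Let $F$ be continuously Fréchet differentiable on the open ball $B_\rho(x^+)\subset\mathsf D(F)$. For all $u,v$ in this ball, assume that there is a $Q(v,u)\in\mathcal L(Y)$ with

$$F'(v)=Q(v,u)F'(u),\qquad \|I-Q(v,u)\|\le C_Q\|v-u\|,\qquad\text{where } 0<C_Q\rho<\tfrac12 . \tag{2.1}$$

For $x\in B_\rho(x^+)$ and $q=1+C_Q\|x-x^+\|\le\frac32$ this gives

$$\|F'(x)h\|\le q\|Ah\|\quad\text{and}\quad\|Ah\|\le q\|F'(x)h\|,\qquad h\in X. \tag{2.2}$$

Let $E(v,u)=F(v)-F(u)-F'(u)(v-u)$. Integrating (2.1) along the segment from $u$ to $v$ yields

$$\|E(v,u)\|\le\tfrac12C_Q\|v-u\|\,\|F'(u)(v-u)\|\le C_Q\rho\,\|F'(u)(v-u)\|. \tag{2.3}$$

Hence $(1-C_Q\rho)\|F'(u)(v-u)\|\le\|F(v)-F(u)\|$. In particular,

$$\|A(x^+-x)\|\le2\|y-F(x)\|,\qquad x\in B_\rho(x^+), \tag{2.4}$$

and

$$\|E(v,u)\|\le\omega\|F(v)-F(u)\|,\qquad u,v\in B_\rho(x^+), \tag{2.5}$$

with $\omega=C_Q\rho/(1-C_Q\rho)$. Below, $\omega$ may be any positive constant for which (2.5) holds.

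The parameters are restricted as in [13]. We fix $\tau>1$ and $0<\eta<1$, and require

$$\omega<\frac{\eta}{\eta+\tau+1},\qquad R\ge\frac{\tau(1+\omega)}{\eta-\omega(\eta+\tau+1)}, \tag{2.6}$$

$$\tau\Big(\omega+\frac{(1+\omega)\delta}{d_n}\Big)\le\mu_n\le\eta-(1+\eta)\omega. \tag{2.7}$$

Note that $R>1$. Finally, let $x_0\in B_{\rho/2}(x^+)$ satisfy (1.4) for some $w\in X$ and $\kappa\in\,]0,1]$. We abbreviate

$$e_n=x^+-x_n,\qquad c=\frac{\tau}{\tau-1}.$$

For $u\in X$, let $[u]$ be the least $M\ge0$ such that

$$\langle u,h\rangle\le M\,\|h\|^{1-\kappa}\|Ah\|^\kappa\quad\text{for all }h\in X,$$

and put $[u]=\infty$ if there is no such $M$. Clearly $[u\pm v]\le[u]+[v]$. If $[u]<\infty$, the choice $h=u$ gives

$$\|u\|^{1+\kappa}\le[u]\,\|Au\|^\kappa. \tag{2.8}$$

We quote one standard fact, the interpolation inequality $\||A|^\kappa h\|\le\|h\|^{1-\kappa}\|Ah\|^\kappa$ for $0<\kappa\le1$; see [3, section 2.3]. As $\langle e_0,h\rangle=\langle w,|A|^\kappa h\rangle$, it implies (cf. [1, Lemma 2])

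$$[e_0]\le\|w\|. \tag{2.9}$$

## 3. The method of conjugate gradients: A comparison lemma

Let $T\in\mathcal L(X,Y)$ and $b\in Y$. The $j$th cg-iterate $\xi_j$ minimizes $\|b-T\xi\|$ over the Krylov space

$$U_j=\operatorname{span}\{T^*b,(T^*T)T^*b,\dots,(T^*T)^{j-1}T^*b\},\qquad U_0=\{0\}.$$

Set

$$r_j=b-T\xi_j,\qquad t_j=\|r_j\|^2,\qquad a_j=T^*r_j.$$

Thus $T\xi_j$ is the orthogonal projection of $b$ onto $TU_j$. In particular, $\|T\xi_j\|\le\|b\|$, the $t_j$ are nonincreasing, and $r_j\perp TU_j$. Since $a_j\perp U_j$ and $a_j\in U_{j+1}$, the $a_j$ are mutually orthogonal. Since $r_i-r_j\in TU_j$ for $i\le j$,

$$\langle r_i,r_j\rangle=t_j\quad\text{for }i\le j. \tag{3.1}$$

Consequently, for each $k$ the vectors $r_0-r_1,\dots,r_{k-1}-r_k,\,r_k$ are mutually orthogonal, and $\|r_j-r_{j+1}\|^2=t_j-t_{j+1}$.

Suppose that $a_0,\dots,a_{m-1}$ are nonzero. Then they form an orthogonal basis of $U_m$. By (3.1) and $b=r_0$ we have $\langle\xi_m,a_j\rangle=\langle r_0-r_m,r_j\rangle=t_j-t_m$ for $j<m$, so

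$$\xi_m=\sum_{j<m}(t_j-t_m)\frac{a_j}{\|a_j\|^2}. \tag{3.2}$$

Moreover, $T^*(r_j-r_{j+1})=a_j-a_{j+1}\ne0$ for $j<m$. Hence $t_0>\dots>t_m$, and the vectors $r_j-r_{j+1}$, $j<m$, form an orthogonal basis of $TU_m$. Parseval's identity reads

$$\langle Tg,Th\rangle=\sum_{j<m}\frac{\langle g,a_j-a_{j+1}\rangle\,\langle h,a_j-a_{j+1}\rangle}{t_j-t_{j+1}},\qquad g\in U_m,\ h\in X. \tag{3.3}$$

**Lemma 3.1.** *Let $e\in X$ and $\theta>0$ satisfy $\tau\|b-Te\|\le\theta$. Then*

$$0<t_j\le c\,\langle e,a_j\rangle\quad\text{whenever }\|r_j\|\ge\theta, \tag{3.4}$$

*and there is an index $m$ with $\|r_m\|<\theta$.*

*Proof.* If $\|r_j\|\ge\theta$, then (3.1) gives

$$\langle e,a_j\rangle=\langle b,r_j\rangle-\langle b-Te,r_j\rangle\ge t_j-t_j/\tau=t_j/c .$$

The sequence $\{a_j\}$ is bounded and orthogonal, so $\langle e,a_j\rangle\to0$. Therefore $\|r_j\|\ge\theta$ cannot hold for all $j$. □

**Lemma 3.2.** *Let $e$ and $\theta$ be as in Lemma 3.1, and let $m\ge1$ satisfy $\|r_{m-1}\|\ge\theta$. For every $h\in X$ there is a $g\in X$ such that*

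$$\langle\xi_m,h\rangle\le c\,\langle e,g\rangle,\qquad\|g\|\le\|h\|,\qquad\|Tg\|\le\|Th\|.$$

*Proof.* Inequality (3.4) holds for all $j<m$. In particular, these $a_j$ are nonzero. For $j<m$ put $f_j=\langle h,a_j\rangle/t_j$ and $u_j=t_j-t_m\in\,]0,t_j]$, and define

$$g=\sum_{j<m}u_j|f_j|\,\frac{a_j}{\|a_j\|^2}.$$

By (3.2) and (3.4),

$$\langle\xi_m,h\rangle=\sum_{j<m}\frac{u_jf_jt_j}{\|a_j\|^2}\le c\sum_{j<m}\frac{u_j|f_j|\,\langle e,a_j\rangle}{\|a_j\|^2}=c\,\langle e,g\rangle .$$

Since $u_j|f_j|\le|\langle h,a_j\rangle|$, Bessel's inequality gives $\|g\|\le\|h\|$.

For the last assertion, let $p_0>\dots>p_{m-1}>0$ and $\varphi\in\mathbb R^m$, and consider

$$
\begin{aligned}
D(p,\varphi)&:=\sum_{j=0}^{m-2}\frac{(p_j\varphi_j-p_{j+1}\varphi_{j+1})^2}{p_j-p_{j+1}}+p_{m-1}\varphi_{m-1}^2\\
&\phantom{:}=p_0\varphi_0^2+\sum_{j=0}^{m-2}\frac{p_jp_{j+1}}{p_j-p_{j+1}}(\varphi_j-\varphi_{j+1})^2 .
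\end{aligned}
\tag{3.5}
$$

The two expressions agree because the $j$th summands of the two sums differ by $p_j\varphi_j^2-p_{j+1}\varphi_{j+1}^2$, which telescopes. We claim that

$$\|Tg\|^2=D(u,|f|)\le D(t,f)\le\|Th\|^2 .$$

The equality is (3.3), since $\langle g,a_j\rangle=u_j|f_j|$ for $j<m$ and $\langle g,a_m\rangle=0$. The first inequality follows from the second line of (3.5), because

$$u_j-u_{j+1}=t_j-t_{j+1},\qquad 0<u_j\le t_j,\qquad\big||f_j|-|f_{j+1}|\big|\le|f_j-f_{j+1}|.$$

The second is Bessel's inequality for $Th$ and the orthogonal system $r_0-r_1,\dots,r_{m-2}-r_{m-1},\,r_{m-1}$, since $\langle Th,r_j\rangle=t_jf_j$. □

## 4. Termination of `REGINN`

We first analyze a single Newton step.

**Lemma 4.1.** *Let $x_n\in B_\rho(x^+)$, $d_n>R\delta$, and $[e_n]<\infty$. Then (2.7) can be satisfied. For every such $\mu_n$ the inner iteration stops, and*

$$[e_{n+1}]\le\big(1+\tfrac94c\big)[e_n],\qquad\|s_n\|^{1+\kappa}\le4c\,[e_n]\,d_n^\kappa. \tag{4.1}$$

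*If also $x_{n+1}\in B_\rho(x^+)$, then $d_{n+1}\le\eta\,d_n$.*

*Proof.* By (2.6), the lower bound in (2.7) is less than $\tau\omega+\tau(1+\omega)/R\le\eta-(1+\eta)\omega$. So admissible tolerances exist, and they lie in $]0,1[$.

From $b_n-A_ne_n=y^\delta-y+E(x^+,x_n)$ and (2.5) we get

$$\|b_n-A_ne_n\|\le\delta+\omega(d_n+\delta)\le\mu_nd_n/\tau. \tag{4.2}$$

Thus Lemma 3.1 applies with $T=A_n$, $b=b_n$, $e=e_n$, and $\theta=\mu_nd_n$. It shows that there is a first index $m$ with $\|r_m\|<\theta$. As $\|r_0\|=d_n>\theta$, we have $m\ge1$, and Lemma 3.2 applies to $s_n=\xi_m$.

Given $h$, take $g$ from that lemma. By (2.2),

$$\|Ag\|\le\tfrac32\|A_ng\|\le\tfrac32\|A_nh\|\le\tfrac94\|Ah\|.$$

Therefore

$$\langle s_n,h\rangle\le c\,[e_n]\,\|g\|^{1-\kappa}\|Ag\|^\kappa\le\tfrac94c\,[e_n]\,\|h\|^{1-\kappa}\|Ah\|^\kappa,$$

that is, $[s_n]\le\frac94c\,[e_n]$. The first estimate in (4.1) follows from $e_{n+1}=e_n-s_n$. The second follows from (2.8) and $\|As_n\|\le\frac32\|A_ns_n\|\le\frac32d_n$.

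If $x_{n+1}\in B_\rho(x^+)$, then $b_{n+1}=b_n-A_ns_n-E(x_{n+1},x_n)$. By (1.2) and (2.5),

$$d_{n+1}\le\mu_nd_n+\omega(d_n+d_{n+1}).$$

Since $\mu_n+\omega\le\eta(1-\omega)$, we obtain $d_{n+1}\le\eta d_n$. □

**Theorem 4.2.** *In addition to the assumptions of section 2, let*

$$\Lambda\ge1+\tfrac94c\qquad\text{and}\qquad\kappa_{\min}:=\log_{1/\eta}\Lambda<\kappa\le1 .$$

*Define $\sigma=(\Lambda\eta^\kappa)^{1/(1+\kappa)}<1$ and*

$$\alpha(\delta)=\frac{\big(4c\,\|w\|\,(\|y-F(x_0)\|+\delta)^\kappa\big)^{1/(1+\kappa)}}{1-\sigma}.$$

*Assume $\alpha(0)<\rho/2$, and choose $\bar\delta>0$ with $\alpha(\bar\delta)<\rho/2$. Then, for $0\le\delta\le\bar\delta$, all iterates of* `REGINN` *are well defined and satisfy*

$$x_n\in B_\rho(x^+),\qquad d_n\le\eta^nd_0,\qquad[e_n]\le\Lambda^n\|w\|. \tag{4.3}$$

*If $\delta>0$, the iteration is stopped by (1.3) after finitely many steps. If moreover $d_0>R\delta$, then*

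$$N(\delta)\le\lfloor\log_\eta(R\delta/d_0)\rfloor+1. \tag{4.4}$$

*Proof.* For $n=0$, (4.3) holds by (2.9). Suppose that it holds up to index $n$ and that the iteration has not stopped. By Lemma 4.1, $x_{n+1}$ is well defined, $[e_{n+1}]\le\Lambda^{n+1}\|w\|$, and

$$\|s_k\|\le\big(4c\,\|w\|\,d_0^\kappa\big)^{1/(1+\kappa)}\sigma^k\le(1-\sigma)\,\alpha(\delta)\,\sigma^k,\qquad k\le n.$$

Hence $\|e_{n+1}\|\le\|e_0\|+\alpha(\delta)<\rho$. The last part of Lemma 4.1 now gives $d_{n+1}\le\eta^{n+1}d_0$, which completes the induction.

For $\delta>0$, the geometric decay of $d_n$ forces termination. If $N\ge1$, then $R\delta<d_{N-1}\le\eta^{N-1}d_0$, which yields (4.4). □

## 5. Convergence with rates

Combining (2.8) with (2.4), we have

$$\|e_n\|^{1+\kappa}\le[e_n]\,\big(2(d_n+\delta)\big)^\kappa \tag{5.1}$$

for every iterate in $B_\rho(x^+)$ with $[e_n]<\infty$.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.2 there is a constant $C$, independent of $\delta$, such that*

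$$\|x^+-x_{N(\delta)}\|\le C\,\|w\|^{1/(1+\kappa)}\,\delta^{(\kappa-\kappa_{\min})/(1+\kappa)},\qquad0<\delta\le\bar\delta.$$

*For $\delta=0$, every iterate satisfies $\|x^+-x_n\|\le\big(\|w\|(2d_0)^\kappa\big)^{1/(1+\kappa)}\sigma^n$.*

*Proof.* Let $\delta>0$ and $\bar d=\|y-F(x_0)\|+\bar\delta$. Then $\delta\le\eta^{N-1}\bar d$. For $N\ge1$ this follows from $\delta<d_{N-1}\le\eta^{N-1}d_0$, and for $N=0$ it is obvious. Since $\Lambda=\eta^{-\kappa_{\min}}$, we get $\Lambda^N\le\Lambda(\bar d/\delta)^{\kappa_{\min}}$. Now (5.1), (4.3), and (1.3) give

$$\|e_N\|^{1+\kappa}\le\Lambda\,\bar d^{\,\kappa_{\min}}(2R+2)^\kappa\,\|w\|\,\delta^{\kappa-\kappa_{\min}}.$$

For $\delta=0$, insert (4.3) into (5.1). □

*Remark* 5.2. Theorems 4.2 and 5.1 contain Theorems 4.5 and 5.1 of [13], including the explicit smallness condition given there. In [13],

$$\Lambda=1+3C_{K,\kappa}\,a_\Theta\,\frac{\tau}{\Theta\tau-1},$$

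where $1/\tau<\Theta<1$, $C_{K,\kappa}\ge1$, and $a_\Theta\ge2$; the last constant is defined in the proof of [13, Corollary B.3]. This $\Lambda$ is at least $1+6c$, so it is admissible in Theorem 4.2, and it gives the same $\kappa_{\min}$ and $\sigma$ as in [13]. The quantity $\alpha(0)$ of [13, (4.8)] is ours with $4c$ replaced by

$$\frac{3^{1+\kappa}C_{K,\kappa}\,a_\Theta}{(\Theta\tau-1)\,\omega}\ge\frac{6}{(\tau-1)\,\omega}\ge6c,$$

where we used $\omega<1/\tau$. Hence Rieder's condition $\alpha(0)<\rho/2$ implies ours.

## 6. A supplement: The optimal order

The loss $\kappa_{\min}$ comes from the triangle inequality $[e_n-s_n]\le[e_n]+[s_n]$, which ignores cancellation. The next lemma estimates the difference directly. It uses the notation of section 3 and is proved in Appendix A.

**Lemma 6.1.** *Adopt the hypotheses of Lemma 3.2, and let $\varepsilon>0$ satisfy $\|b-Te\|\le\varepsilon$. For every $h\in X$ there is an $\tilde h\in X$ with $\|\tilde h\|\le\|h\|$, $\|T\tilde h\|\le\|Th\|$, and*

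$$\langle e-\xi_m,h\rangle\le\langle e,\tilde h\rangle+2c^2\|e\|^{1+\kappa}\Big(\frac{\varepsilon}{t_{m-1}}\Big)^{\kappa}\|h\|^{1-\kappa}\|Th\|^\kappa .$$

**Theorem 6.2.** *In addition to the assumptions of section 2, suppose that one of the following holds:*

(a) *the hypotheses of Theorem 4.2 are satisfied;*

(b) *$\kappa\in\,]0,1]$ is arbitrary, and $\|w\|\,\|y-F(x_0)\|^\kappa$ lies below a positive threshold depending only on $\kappa,\tau,\eta,\omega,C_Q,\rho$.*

*Then, for all sufficiently small $\delta>0$,* `REGINN` *is well defined, stays in $B_\rho(x^+)$, and terminates. With a constant $C$ independent of $\delta$,*

$$\|x^+-x_{N(\delta)}\|\le C\,\|w\|^{1/(1+\kappa)}\,\delta^{\kappa/(1+\kappa)}.$$

*Proof.* Suppose that $x_k\in B_\rho(x^+)$ and $d_k>R\delta$ for all $k<n$. Lemma 4.1 then applies to each of these steps. Fix $k<n$ and put $p_k=C_Q\|e_k\|<\frac12$. By (4.2), $\|A_ke_k\|\le2d_k$. Hence (2.2) and (2.8) give

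$$\|e_k\|^{1+\kappa}\le3\,[e_k]\,d_k^\kappa, \tag{6.1}$$

while (2.3) gives $\|b_k-A_ke_k\|\le\delta+p_kd_k$.

Apply Lemma 6.1 to step $k$ with $\varepsilon=\delta+p_kd_k$, noting that $t_{m-1}\ge\mu_k^2d_k^2\ge\omega^2d_k^2$. Together with (2.2) and (6.1), this yields

$$
\begin{aligned}
[e_{k+1}]&\le(1+p_k)^2\Big(1+6c^2\omega^{-2}\big(\delta/d_k+p_k\big)^\kappa\Big)[e_k]\\
&\le\exp\Big(\Gamma\big((\delta/d_k)^\kappa+p_k^\kappa\big)\Big)[e_k],\qquad\Gamma=2+6c^2\omega^{-2}.
\end{aligned}
$$

By Lemma 4.1, $\delta/d_k\le\eta^{n-1-k}\delta/d_{n-1}\le\eta^{n-1-k}$. With $K=\exp(\Gamma/(1-\eta^\kappa))$ we conclude that

$$[e_n]\le K\|w\|\exp\Big(\Gamma\sum_{k<n}p_k^\kappa\Big). \tag{6.2}$$

In case (a), (6.1) and (4.3) give $\|e_k\|\le\alpha(\delta)\sigma^k$ for $k<N$, so $p_k\le\sigma^k$. Thus the sum in (6.2) is at most $1/(1-\sigma^\kappa)$.

In case (b), put $\beta=(6K\|w\|d_0^\kappa)^{1/(1+\kappa)}$ and $\vartheta=\eta^{\kappa/(1+\kappa)}$. Choose the threshold so that, for small $\delta$,

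$$(1+c)\beta<\rho\qquad\text{and}\qquad\Gamma(C_Q\beta)^\kappa\le(1-\vartheta^\kappa)\log2 .$$

We show by induction that every iterate satisfies $x_n\in B_\rho(x^+)$ and $[e_n]\le2K\|w\|$. This is clear for $n=0$. If it holds for all $k<n$ and the iteration has not stopped before index $n$, then (6.1) gives $\|e_k\|\le\beta\vartheta^k$ for $k<n$. So (6.2) gives $[e_n]\le2K\|w\|$. Lemma 3.2 with $h=s_{n-1}$ shows $\|s_{n-1}\|\le c\|e_{n-1}\|$, whence $\|e_n\|\le(1+c)\beta<\rho$. This completes the induction, and termination follows from $d_n\le\eta^nd_0$.

In both cases $[e_N]$ is bounded by a multiple of $\|w\|$ that does not depend on $\delta$. The assertion follows from (5.1) and (1.3). □

## 7. Concluding remarks

The cg-method entered our arguments only through its minimization property. The constant in Lemma 3.2 depends on $\tau$ alone, however far the residual falls in the last inner step. For this reason that step needs no separate treatment. The source condition entered only through (2.9), so all results remain true if (1.4) is replaced by $[x^+-x_0]<\infty$ and $\|w\|$ by $[x^+-x_0]$.

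The restrictive factorization (2.1) is still assumed, as in [13], and we make no claim for source exponents $\kappa>1$.

## Appendix A. Proof of Lemma 6.1

Lemma 3.1, applied with $2$ in place of $\tau$ and with $\theta=2\varepsilon$, provides a first index $l$ such that $\|r_l\|<2\varepsilon$. It also gives

$$0<t_j\le2\langle e,a_j\rangle\quad\text{for }j<l. \tag{A.1}$$

The index $l$ may be smaller or larger than $m$. Put

$$L=2\varepsilon\|Th\|,\qquad\phi_j=\langle h,a_j\rangle,\qquad\psi_j=\max\{-\phi_j-L,\,0\}.$$

For $j\ge l$ we have $|\phi_j|\le\|r_j\|\,\|Th\|\le L$, so $\psi_j=0$. Define

$$g=\sum_{j<l}\psi_j\frac{a_j}{\|a_j\|^2}\in U_l,\qquad\tilde h=h+2g .$$

Then $\langle g,a_j\rangle=\psi_j$ and $\langle h+g,a_j\rangle=\max\{\phi_j,-L\}$ for all $j$. It follows that

$$\|\tilde h\|^2-\|h\|^2=4\langle g,h+g\rangle=-4L\sum_{j<l}\frac{\psi_j}{\|a_j\|^2}\le0 .$$

Likewise, $\|T\tilde h\|^2-\|Th\|^2=4\langle Tg,T(h+g)\rangle$. Expand this by (3.3), with $l$ in place of $m$. Every summand is nonpositive, because $\psi_j$ is a nonincreasing function of $\phi_j$ and $\max\{\phi_j,-L\}$ is a nondecreasing one. Thus $\|T\tilde h\|\le\|Th\|$.

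Next, $-\phi_j\le\psi_j+\min\{|\phi_j|,L\}$. Hence (3.2) and (A.1) give

$$-\langle\xi_m,h\rangle\le2\langle e,g\rangle+S,\qquad S=\sum_{j<m}\frac{t_j}{\|a_j\|^2}\min\{|\phi_j|,L\}.$$

This means $\langle e-\xi_m,h\rangle\le\langle e,\tilde h\rangle+S$, and it remains to bound $S$.

By (3.4) and Bessel's inequality, $\sum_{j<m}t_j^2/\|a_j\|^2\le c^2\|e\|^2$. Using $|\phi_j|$ in the minimum, with the Cauchy–Schwarz and Bessel inequalities, we obtain the first of the bounds

$$S\le c\,\|e\|\,\|h\|,\qquad S\le\frac{L\,c^2\|e\|^2}{t_{m-1}}.$$

The second comes from using $L$ in the minimum, together with $t_j\le t_j^2/t_{m-1}$. Raise the first bound to the power $1-\kappa$ and the second to the power $\kappa$, and multiply. Since $2^\kappa c^{1+\kappa}\le2c^2$, the lemma follows. □

## References

[1] R. Andreev, P. Elbau, M. V. de Hoop, L. Qiu, and O. Scherzer, *Generalized convergence rates results for linear inverse problems in Hilbert spaces*, Numer. Funct. Anal. Optim., 36 (2015), pp. 549–566; arXiv:1409.7610.

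[2] A. Beurling and J. Deny, *Espaces de Dirichlet. I. Le cas élémentaire*, Acta Math., 99 (1958), pp. 203–224.

[3] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer Academic, Dordrecht, 1996.

[4] M. Hanke, *Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems*, Numer. Funct. Anal. Optim., 18 (1997), pp. 971–993.

[5] M. Hanke, *The regularizing Levenberg–Marquardt scheme is of optimal order*, J. Integral Equations Appl., 22 (2010), pp. 259–283.

[6] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[7] Q. Jin, *On the order optimality of the regularization via inexact Newton iterations*, Numer. Math., 121 (2012), pp. 237–260; arXiv:1111.1883.

[8] A. Lechleiter and A. Rieder, *Towards a general convergence theory for inexact Newton regularizations*, Numer. Math., 114 (2010), pp. 521–548.

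[9] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986), pp. 7–16.

[10] R. Plato, *Über die Diskretisierung und Regularisierung schlecht gestellter Probleme*, Ph.D. thesis, Technische Universität Berlin, 1990.

[11] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems, 15 (1999), pp. 309–327.

[12] A. Rieder, *On convergence rates of inexact Newton regularizations*, Numer. Math., 88 (2001), pp. 347–365.

[13] A. Rieder, *Inexact Newton regularization using conjugate gradients as inner iteration*, SIAM J. Numer. Anal., 43 (2005), pp. 604–622.
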